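# The Second-Order Minimax Regret for Every Number of Experts, and a Sharp Uniform Bound for General Loss Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Haussler, Kivinen, and Warmuth showed that, for a class of smooth loss functions, the minimax regret of predicting $\ell$ binary outcomes against $N$ experts is $(c_L-o(1))\ln N$ as both $N$ and $\ell$ grow. We determine the error term for every $N\ge2$. If the supremum defining $c_L$ is attained at a single nondegenerate maximum, as for the square and Hellinger losses, the minimax regret is $c_L\ln N-(1+o(1))\kappa_L\gamma_N/\ell$. The factor $\kappa_L$ has a closed form. The factor $\gamma_N$ is the same for all these losses. It is the value of a stochastic control problem, which for two experts reduces to an ordinary differential equation. We also treat losses with no smoothness. For every convex loss on $k$ outcomes and every $\ell$, a tuned version of Vovk's bound gives the minimax regret with relative error $O(\sqrt{\ln k/\ln N})$. The implied constant is absolute, and this order of error is the best possible.**

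***Index Terms*— Expert advice, minimax regret, mixability, second-order asymptotics, stochastic control.**

## I. Introduction

Suppose that you must forecast $\ell$ outcomes, one after another, and that before each forecast you hear the predictions of $N$ experts. A loss function $L$ scores you and the experts alike. Your *regret* is your total loss minus that of the best expert. The least regret you can guarantee, whatever the outcomes and the advice, is the *minimax regret* $V_L(N,\ell)$.

For many losses, Vovk's algorithm [18], [19] guarantees regret at most $c_L\ln N$. Haussler, Kivinen, and Warmuth [14, Theorem 3.1] found a formula for $c_L$ in the binary case, and proved that

$$(c_L-o(1))\ln N\le V_L(N,\ell)\le c_L\ln N \tag{1.1}$$

as $N$ and $\ell$ tend to infinity. They asked what happens when $N$ is fixed. For the square loss they computed $V_L(2,500)\ge0.3456$ from a recurrence that they could not solve, and conjectured the limit $\frac12\ln2\approx0.3466$. They also asked for tight bounds for more general losses and for more than two outcomes.

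Watkins later showed that for no fixed $N\ge2$ can a bound below $c_L\ln N$ be guaranteed at all times (see the appendix of [20]). This in essence settles the limit, but it gives no rate. For the absolute loss, the leading constant for large $N$ was found by Cesa-Bianchi *et al.* [6]. For linear losses and fixed $N$, the leading term is described by a partial differential equation [8], recently solved for five experts [5]. Kalnishkan and Vyugin [16] showed that convexity is the condition for sublinear regret, and Audibert [2] obtained matching rates for several families of losses. Frongillo *et al.* [11] determine the minimax regret of every proper loss on $k$ outcomes within a factor $O(k\log\ell)$, in the different problem where the competitors are the constant predictions.

We improve (1.1) in two ways. First, under a nondegeneracy condition, we find the exact asymptotics of $c_L\ln N-V_L(N,\ell)$ for each fixed $N$, and the formula holds uniformly in $N$. Second, we extend the sharp leading constant to all convex losses on finitely many outcomes and to all horizons, with an explicit error term of optimal order.

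Several tools are borrowed. The upper bound is Vovk's argument with an additive slack in each trial; compare [2], [9]. Passing to a stochastic adversary is minimax duality [1], and the interpretation of $c_L$ through curvature is from [10]. One of our adversaries uses noisy bisection, in the manner of Horstein [15] and of Burnashev and Zigangirov [4]. Control problems for martingales that must end at a vertex, with a different cost, appear in [3]. The trade-off between information and loss goes back to Stratonovich [17], and Weissman and Merhav [21] connected large sets of predictors with rate-distortion theory. We select an expert by rejection sampling, as in channel simulation [13].

Section II sets up the game and gives the upper bound. Section III states and proves the second-order formula. Section IV deals with general losses.

## II. On-Line Prediction and Loss Bounds

There are $k\ge2$ possible outcomes, and predictions lie in a compact metric space. The loss $L(y,z)\in[0,\infty]$ is continuous in the prediction $z$, and some prediction has finite loss on every outcome. We assume that $L$ is *convex*: for all $z,z'$ and $0<\theta<1$, some $z''$ satisfies

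$$L(y,z'')\le\theta L(y,z)+(1-\theta)L(y,z')\quad\text{for all }y.$$

At trial $t$ the experts announce $\boldsymbol x_t=(x_{t,1},\dots,x_{t,N})$, the algorithm predicts $z_t$, and the outcome $y_t$ is revealed. The algorithm knows $\ell$. We define $V_L(N,\ell)$ as the infimum over algorithms of the supremum over trial sequences of

$$\sum_tL(y_t,z_t)-\min_i\sum_tL(y_t,x_{t,i}).$$

Sequences on which every expert has infinite loss are disregarded. Throughout, $N\ge2$, $n=\ln N$, and $h$ is Shannon entropy in nats.

The *Bayes risk* $H(q)=\min_z\sum_yq(y)L(y,z)$, with $0\cdot\infty=0$, is bounded and concave. An *experiment* $e$ is a joint law of a finite-valued signal $X$ and an outcome $Y$. Write $q$ for the law of $Y$, and $P_x$ for its law given $X=x$. The *value* and the *information* of $e$ are

$$v(e)=H(q)-\mathrm EH(P_X),\qquad I(e)=h(q)-\mathrm Eh(P_X).$$

For $c>0$, put

$$\delta(c)=\sup_e\{v(e)-cI(e)\}\ge0.$$

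This is the largest gap between the function $H-ch$ and its lower convex envelope.

*Lemma 2.1:* For a nonempty set $\mathcal Y$ of outcomes and $s\in\mathbb R^{\mathcal Y}$,

$$\min_z\max_{y\in\mathcal Y}\{L(y,z)-s_y\}=\sup_q\{H(q)-q\cdot s\},$$

where $q$ ranges over the laws on $\mathcal Y$.

*Proof:* A maximum dominates an average, which gives "$\ge$". Let $m$ be smaller than the left side. Let $K$ be the set of vectors in $\mathbb R^{\mathcal Y}$ that dominate $(L(y,z))_{y\in\mathcal Y}$ for some $z$. This set is nonempty, closed, convex, and closed upward, and it omits $(s_y+m)_y$. Hence some law $q$ has $\inf_{x\in K}q\cdot x>q\cdot s+m$. Since $K$ lies in the nonnegative orthant, this inequality survives mixing $q$ with a little of the uniform law on $\mathcal Y$. The infimum then equals $H(q)$. □

*Lemma 2.2:* For every $c>0$, $V_L(N,\ell)\le cn+\ell\delta(c)$.

*Proof:* Give expert $i$ a normalized weight $w_i$ proportional to $e^{-\lambda_i/c}$, where $\lambda_i$ is its loss so far. Let

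$$\Delta(y)=-c\ln\sum_iw_ie^{-L(y,x_{t,i})/c}.$$

Given a law $q$ on $\{y:\Delta(y)<\infty\}$, define an experiment $e$ by $Y\sim q$ and $\Pr[X=i\mid Y=y]=w_ie^{(\Delta(y)-L(y,x_{t,i}))/c}$. Then

$$\mathrm E\Delta(Y)=\mathrm EL(Y,x_{t,X})+c\,\mathrm E\ln\frac{\Pr[X\mid Y]}{w_X}\ge\mathrm EH(P_X)+cI(e)\ge H(q)-\delta(c).$$

By Lemma 2.1, some prediction has loss at most $\Delta(y)+\delta(c)$ for all $y$, and the algorithm uses it. The values $\Delta(y_t)$ telescope to at most $cn$ plus the loss of the best expert. □

## III. Binary Outcomes

### A. Main Results

Let the outcomes be $0$ and $1$, let predictions lie in $[0,1]$, and write $L_y(z)=L(y,z)$. We keep the hypotheses of [14, Theorem 3.1]. Thus $L_0(0)=L_1(1)=0$, and on $(0,1)$ both functions are three times differentiable with $L_0'>0>L_1'$. Further,

$$S=L_0'L_1''-L_1'L_0''>0,\qquad R=\frac{L_0'L_1'^2-L_1'L_0'^2}{S},\qquad c_L=\sup R<\infty.$$

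The condition $S>0$ makes $L$ convex in the sense of Section II. The prediction $z$ is Bayes-optimal when the outcome $1$ has probability

$$\pi(z)=\frac{L_0'(z)}{L_0'(z)-L_1'(z)}.$$

We call $L$ *regular* if there are $z^*\in(0,1)$ and $a>0$ such that

$$c_L-R(z)\sim a\,(\pi(z)-\pi(z^*))^2\quad\text{as }z\to z^*,$$

and $R$ is bounded away from $c_L$ outside every neighborhood of $z^*$. We then put

$$p^*=\pi(z^*),\qquad\sigma^2=p^*(1-p^*),\qquad\kappa_L=a\sigma^2/3.$$

The second constant does not involve $L$. For $w\in(0,\infty)^N$ and $\zeta\in\mathbb R^N$ with $\sum_i\zeta_i=0$, let

$$m_j=\sum_iw_i(\zeta_i/w_i)^j,\qquad Q(w,\zeta)=\frac{m_4}4-\frac{m_3^2}{6m_2},\qquad Q(w,0)=0.$$

Let $W$ be a one-dimensional Brownian motion, and let $u=(1/N,\dots,1/N)$. A *control* is a process $(\zeta_t)_{0\le t\le1}$, predictable in the filtration of $W$, such that

$$w_t=u+\int_0^t\zeta\,dW$$

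remains a probability vector whose coordinates are bounded below by a positive constant. The constant may depend on the control. Define

$$\gamma_N=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\mathrm E\int_0^1Q(w_t,\zeta_t)\,dt\ :\ \mathrm Eh(w_1)\le\varepsilon\Big\}. \tag{3.1}$$

This is the least cost of driving a martingale from the center of the simplex to its vertices in unit time.

*Theorem 3.1:* For every regular loss,

$$V_L(N,\ell)=c_L\ln N-(1+o(1))\frac{\kappa_L\gamma_N}{\ell},$$

where $o(1)$ tends to $0$ as $\ell/\ln N\to\infty$, uniformly over $N\ge2$. In particular, the formula holds for each fixed $N$ as $\ell\to\infty$.

*Theorem 3.2:*

1) We have $\ln^2N\le\gamma_N\le\ln^2N+O(\ln^{3/2}N)$.
2) We have $\gamma_2=U(1/2)$, where $U$ is the unique continuous function on $[0,1]$, positive and twice continuously differentiable in $(0,1)$, such that
$$U''=-4\sqrt{bU},\qquad U(0)=U(1)=0,\qquad b(x)=\frac{1-x+x^2}{12x^3(1-x)^3}. \tag{3.2}$$
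Moreover, $4\ln^22\le\gamma_2\le4$.

*Example 3.3:* For the square loss, $\pi(z)=z$ and $R(z)=\frac12-2(z-\frac12)^2$, so $\kappa_L=1/6$. The two-expert problem of [14, Section III-D] therefore has the asymptotic solution

$$V_L(2,\ell)=\frac{\ln2}2-\frac{\gamma_2+o(1)}{6\ell}.$$

A rough numerical integration of (3.2), on which no proof depends, gives $\gamma_2\approx2.5$. At $\ell=500$ the two terms give $0.3457$, next to the lower bound $0.3456$ computed in [14].

For the Hellinger loss, $L_0(z)=1-\sqrt{1-z}$ and $L_1(z)=1-\sqrt z$. With $d=\pi(z)-\frac12$ we get $R=2^{-1/2}(1-4d^2)(1+4d^2)^{-3/2}$, so $\kappa_L=5\sqrt2/12$. The logarithmic loss has constant $R$ and is not regular. □

The proof runs as follows. The adversary hides the identity of the best expert, which is worth $n$ nats, and releases it through the outcomes. Each nat earns at most $c_L$ in regret. It earns nearly that much only when it is released slowly, through outcomes whose probability is near $p^*$. Section III-B shows that the shortfall in one trial is about $\kappa_LQ$. Section III-C gives bounds that are uniform in $N$, and shows that a small remainder of information can be released cheaply. Section III-D converts controls into adversaries and back.

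In the rest of this section $L$ is regular, $\kappa=\kappa_L$, and $C$ denotes constants that depend only on $L$. We write

$$D_\ell=c_Ln-V_L(N,\ell).$$

### B. The Bayesian Form of the Game

Identify a law on $\{0,1\}$ with the probability $p$ of the outcome $1$. We have $\pi'=S/(L_0'-L_1')^2>0$ and $H'(\pi(z))=L_1(z)-L_0(z)$. Differentiating gives

$$-p(1-p)H''(p)=R(z)\quad\text{at }p=\pi(z).$$

Outside the range of $\pi$ the Bayes-optimal prediction is $0$ or $1$, so $H$ continues affinely with the same slope. Let $\tilde R=R\circ\pi^{-1}$ on the range of $\pi$, and let $\tilde R=0$ elsewhere. The function $G=H-c_Lh$ is continuous and strictly convex on $[0,1]$. Except at two points at most,

$$G''(p)=\frac{c_L-\tilde R(p)}{p(1-p)},\qquad\text{and}\quad G''(p)\sim\frac a{\sigma^2}(p-p^*)^2\ \text{ as }p\to p^*. \tag{3.3}$$

The *waste* of an experiment is

$$g(e)=c_LI(e)-v(e)=\mathrm EG(P_X)-G(q)\ge0.$$

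An *adversary* is a joint law of an index $J\in\{1,\dots,N\}$ and outcomes $Y_1,\dots,Y_\ell$. Let $w_t$ be the posterior law of $J$ after $t$ outcomes. Let $e_t$ be the experiment formed by $(J,Y_t)$ given the earlier outcomes. The *cost* of the adversary is

$$c_L(n-h(w_0))+\sum_t\mathrm Eg(e_t)+c_L\mathrm Eh(w_\ell). \tag{3.4}$$

*Lemma 3.4:* $D_\ell$ is the infimum of the costs of all adversaries.

*Proof:* Since $\sum_t\mathrm EI(e_t)=h(w_0)-\mathrm Eh(w_\ell)$, the cost equals $c_Ln-\sum_t\mathrm Ev(e_t)$. Let expert $i$ predict optimally given $J=i$ and the past. Then every algorithm has expected regret at least $\sum_t\mathrm Ev(e_t)$. So $D_\ell$ is at most the cost.

For the converse, let $\lambda$ be a vector of cumulative losses with at least one finite coordinate. Put $\Psi_\ell(\lambda)=-\min_i\lambda_i$ and

$$\Psi_{t-1}(\lambda)=\sup_{\boldsymbol x}\min_z\max_y\{L(y,z)+\Psi_t(\lambda+L(y,\boldsymbol x))\}.$$

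Here $L(y,\boldsymbol x)$ is the vector of the experts' losses, and outcomes that make every coordinate infinite are omitted. These functions are finite. Playing the minimizers shows that $V_L(N,\ell)\le\Psi_0(0)$.

By Lemma 2.1, the inner min-max equals $\sup_q\{H(q)+\mathrm E_{y\sim q}\Psi_t(\lambda+L(y,\boldsymbol x))\}$. After each outcome history, choose $\boldsymbol x_t$ and $q_t$ within $\varepsilon/\ell$ of the supremum, and draw $Y_t\sim q_t$. Let $J$ be the best expert at the end. Then

$$\Psi_0(0)-\varepsilon\le\sum_t\mathrm E[H(q_t)-L(Y_t,x_{t,J})]\le\sum_t\mathrm Ev(e_t),$$

because $x_{t,J}$ is a function of $J$ and the earlier outcomes. □

Suppose that the current posterior $w$ is positive. A trial in which the outcome $1$ has probability $q\in(0,1)$ is described by a *step* $(q,\zeta)$, where $\sum_i\zeta_i=0$. Given $J=i$, the outcome $1$ has probability

$$p_i=q+\sqrt{q(1-q)}\,\zeta_i/w_i.$$

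By Bayes' rule, the next posterior is

$$w'=w+\xi\zeta,\qquad\xi=\frac{Y-q}{\sqrt{q(1-q)}}.$$

The variable $\xi$ has mean $0$ and variance $1$. Any rule for choosing steps with all $p_i\in[0,1]$ defines an adversary.

Put $s=(q-p^*)/\sqrt{q(1-q)}$; this maps $q\in(0,1)$ bijectively onto $\mathbb R$. Then $p_i-p^*=\sqrt{q(1-q)}\,(s+\zeta_i/w_i)$. By (3.3), $G''$ is asymptotic at $p^*$ to the second derivative of $a(p-p^*)^4/(12\sigma^2)$. Hence

$$g(e)=(1+o(1))\,\kappa\,Q_s(w,\zeta),\qquad Q_s(w,\zeta)=\frac14\sum_iw_i\big[(s+\zeta_i/w_i)^4-s^4\big], \tag{3.5}$$

as $\max_i|p_i-p^*|\to0$, uniformly in $N$, $w$, and the step.

We have $4Q_s=m_4+4sm_3+6s^2m_2$. Therefore $Q=\min_sQ_s$, with a minimizer satisfying $|s|\le\max_i|\zeta_i/w_i|$. Since $m_3^2\le m_2m_4$, we have $m_4/12\le Q\le m_4/4$, and $Q$ is continuous.

Each term of $Q_s$ has the form $w_if(\zeta_i/w_i)$ with $f$ convex and $f(0)=0$, so it is nonincreasing in $w_i$. Also, $Q$ is homogeneous of degree $-3$ in $w$. Thus, for $\lambda>0$,

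$$\tilde w\ge\lambda w\text{ coordinatewise}\quad\Longrightarrow\quad Q(\tilde w,\zeta)\le\lambda^{-3}Q(w,\zeta). \tag{3.6}$$

### C. Bounds That Are Uniform in the Number of Experts

Given a positive posterior $w$, choose a vertex $x$ of the polytope $\{x\in[-1,1]^N:w\cdot x=0\}$. All coordinates of $x$ except at most one equal $\pm1$. The *bisection step of rate* $r$ has $q=p^*$ and $\zeta_i=\sqrt{2r}\,w_ix_i$. For $0<\beta\le1/2$, we measure progress by

$$Z_\beta(w)=\frac1\beta\Big(\sum_iw_i^{1-\beta}-1\Big)\ge h(w).$$

*Lemma 3.5:* There is a function $\omega(r)$, depending only on $L$ and tending to $0$ with $r$, such that every bisection step of sufficiently small rate $r$ satisfies

$$g(e)\le(1+\omega(r))\,\kappa rI(e),\qquad\mathrm EZ_\beta(w')\le e^{-\beta(1-\beta)(1-\omega(r))r}Z_\beta(w).$$

*Proof:* By (3.5), $g(e)=(1+o(1))\kappa r^2\sum_iw_ix_i^4$. Expanding $h$ at $p^*$ gives $I(e)=(1+o(1))r\sum_iw_ix_i^2$. The first claim follows, since $|x_i|\le1$.

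Next, $w_i'=w_i(1+\sqrt{2r}\,x_i\xi)$. Taylor's formula gives

$$\mathrm E(w_i')^{1-\beta}\le w_i^{1-\beta}\big[1-\beta(1-\beta)(1-C\sqrt r)\,rx_i^2\big].$$

By the choice of $x$, we have $\sum_iw_i^{1-\beta}x_i^2\ge\sum_iw_i^{1-\beta}-1=\beta Z_\beta(w)$. Summing over $i$ proves the second claim. □

*Lemma 3.6:* From a positive posterior $w$, with $T\ge1$ trials left, the adversary can make the expected remaining waste plus $c_L$ times the expected final entropy at most $CZ_\beta(w)/(\beta T)$.

*Proof:* Choose $r_0$ so that Lemma 3.5 holds with $\omega(r)\le1/2$ for all $r\le r_0$. Put $j_0=\lceil8/(\beta r_0)\rceil$ and $Z=Z_\beta(w)$. If $T\le j_0$, use steps with $\zeta=0$. The total is then at most $c_LZ\le c_LZj_0/T$.

Otherwise, use the bisection step of rate $8/(\beta j)$ when $j>j_0$ trials remain, and use $\zeta=0$ in the last $j_0$ trials. The step with $j$ trials remaining multiplies $\mathrm EZ_\beta$ by at most $e^{-2/j}\le(j/(j+1))^2$. So the expected entropy $h_j$ with $j\ge j_0$ trials remaining satisfies

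$$h_j\le Z\Big(\frac{j+1}{T+1}\Big)^2.$$

By Lemma 3.5 and summation by parts, the expected waste is at most

$$\frac{12\kappa}\beta\sum_{j=j_0+1}^T\frac{h_j-h_{j-1}}j\le\frac{12\kappa}\beta\Big(\frac{h_T}T+\sum_{j=j_0+1}^{T-1}\frac{h_j}{j(j+1)}\Big)\le\frac{36\kappa Z}{\beta T}.$$

The expected final entropy is $h_{j_0}\le Z(j_0+1)/T$. □

*Lemma 3.7:* Let $0<\beta\le1/2$. If $\ell/n$ exceeds a threshold that depends only on $L$ and $\beta$, then

$$(1-\beta)\kappa n^2\le\ell D_\ell\le(1+C\beta)\kappa n^2+C\beta^{-3}.$$

*Proof:* For the right inequality, start from $u$, where $Z_\beta\le e^{\beta n}/\beta$. Take $\ell_1=\lfloor(1-\beta)\ell\rfloor$ bisection steps of rate $r=n/((1-\beta)^2\ell_1)$. When $\ell/n$ is large, $\omega(r)\le\beta$. These steps then leave $\mathrm EZ_\beta\le1/\beta$. Their total expected information is at most $n$, so they waste at most $(1+\beta)\kappa rn$. Apply Lemma 3.6 to the remaining trials, of which there are at least $\beta\ell$, and then apply Lemma 3.4.

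For the left inequality, let $\lambda=(1-\beta)^{-1/3}$. For small $\varepsilon>0$, put $F=H-(c_L-\varepsilon)h$, $x=p-p^*$, and $d=\lambda\sqrt{3\varepsilon/a}$. Define

$$f(p)=\frac1{\sigma^2}\Big(\frac{ax^4}{12\lambda}-\frac{\lambda\varepsilon x^2}2\Big)\quad\text{for }|x|\le d.$$

The derivative vanishes at $x=\pm d$, and we extend $f$ by a constant. By (3.3) and regularity, for small $\varepsilon$ we have $F''\ge f''$ on $|x|<d$ and $F''\ge0$ on $|x|>d$. Hence $F-f$ is convex, and

$$\delta(c_L-\varepsilon)\le\max f-\min f=\frac{\lambda^3\varepsilon^2}{4\kappa}.$$

Lemma 2.2 now gives $D_\ell\ge\varepsilon n-\ell\lambda^3\varepsilon^2/(4\kappa)$. Take $\varepsilon=2\kappa n/(\lambda^3\ell)$. □

### D. The Limit for a Fixed Number of Experts

Fix $N$ and write $Z=Z_{1/2}$. Both $Z$ and $h$ are continuous on the simplex and vanish exactly at its vertices. So the expectation of one tends to $0$ if and only if the expectation of the other does.

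*Lemma 3.8:* $\limsup_{\ell\to\infty}\ell D_\ell\le\kappa\gamma_N$.

*Proof:* We may assume $\gamma_N<\infty$. Fix small $\varepsilon,\theta>0$. Take a control $\zeta$ with cost at most $\gamma_N+\varepsilon$ and $\mathrm EZ(w_1)\le\theta$. Let $2\eta>0$ be a lower bound for the coordinates of $w$.

Since $Q\ge m_4/12$, the control belongs to $L^4(dt\times d\Pr)$. It is therefore an $L^4$ limit of elementary processes $\tilde\zeta$ of the following kind. Each is bounded, has coordinate sum zero, and is constant on the intervals $(j/K,(j+1)/K]$ for some integer $K$. Its value on such an interval is a continuous function of $W_{1/K},\dots,W_{j/K}$. Put $\tilde w=u+\int\tilde\zeta\,dW$. By Doob's inequality, $\tilde w\to w$ uniformly in probability.

Consider two functionals of the path of $W$. The first is

$$\mathcal Q=\int_0^1Q(\tilde w_t\vee\eta,\tilde\zeta_t)\,dt,$$

with the maximum taken coordinatewise. The second, $\mathcal Z$, equals $Z(\tilde w_1)$ if all coordinates of $\tilde w$ stay above $\eta$, and equals $\max Z$ otherwise. The integrand of $\mathcal Q$ is at most $|\tilde\zeta|^4/\eta^3$, so it is uniformly integrable along the approximation. We can thus fix $\tilde\zeta$ with

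$$\mathrm E\mathcal Q\le\gamma_N+2\varepsilon,\qquad\mathrm E\mathcal Z\le2\theta.$$

The stochastic integral defining $\tilde w$ is a finite sum, so both functionals are defined on all continuous paths. Both are bounded, $\mathcal Q$ is continuous, and $\mathcal Z$ is upper semicontinuous.

Let $T$ be the largest multiple of $K$ not exceeding $(1-\varepsilon)\ell$. We build an adversary with prior $u$. In place of $W$ it uses the linear interpolation $W^T$ of

$$W^T_{t/T}=(\xi_1+\dots+\xi_t)/\sqrt T.$$

In trial $t\le T$ it takes the vector $\tilde\zeta_{t/T}/\sqrt T$, which is determined by the earlier trials, and the probability $q$ whose parameter $s$ minimizes $Q_s$. Once a coordinate of the posterior is at most $\eta$, it takes the step $(p^*,0)$ instead. Until then the posterior is exactly $\tilde w_{t/T}$.

All the $p_i$ are within $O(T^{-1/2})$ of $p^*$. So for large $T$ the steps are legal and the posteriors are positive. The $\xi_t$ are uniformly bounded martingale differences of conditional variance $1$. By the martingale invariance principle [12], $W^T$ converges in law to $W$.

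By (3.5), $T$ times the total waste of these trials is at most $\kappa\mathcal Q(W^T)+o(1)$, uniformly over outcomes. The value of $Z$ after trial $T$ is at most $\mathcal Z(W^T)$. Finish with Lemma 3.6 on the remaining $\ell-T\ge\varepsilon\ell$ trials. Lemma 3.4 and weak convergence give

$$\limsup_\ell\ell D_\ell\le\frac{\kappa(\gamma_N+2\varepsilon)}{1-\varepsilon}+\frac{C\theta}\varepsilon.$$

Let $\theta\to0$, and then let $\varepsilon\to0$. □

In the other direction we must allow for adversaries that take large steps, or that use probabilities far from $p^*$. After a slight perturbation of $J$, such trials hardly move the posterior and can be discarded.

*Lemma 3.9:* $\liminf_{\ell\to\infty}\ell D_\ell\ge\kappa\gamma_N$.

*Proof:* Write the lower limit as $\kappa\gamma$; it is finite by Lemma 3.7. Along a sequence $\ell\to\infty$, take adversaries of cost $(\kappa\gamma+o(1))/\ell$. By (3.4), $w_0\to u$ and $\mathrm EZ(w_\ell)\to0$. Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1/4)$.

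*Step 1: moving away from the boundary.* With probability $\theta$, replace $J$ by an independent uniform index. Each posterior becomes $(1-\theta)w_t+\theta u$. No waste increases, by Jensen's inequality for $G$. From now on $w_t$ and $e_t$ refer to the new adversary. All coordinates of $w_t$ are at least $\theta/N$. Since $h\le Z$ and the square root is subadditive,

$$\limsup_\ell\mathrm Eh(w_\ell)\le2\sqrt{N\theta}.$$

*Step 2: discarding bad trials.* Call a trial *good* if $|p_i-p^*|\le\eta$ for all $i$, and *bad* otherwise. This is determined by the earlier outcomes. By (3.5), we can choose $\eta$ so that every good trial satisfies, for both outcomes and all $i$,

$$g(e_t)\ge(1-\varepsilon)\kappa Q(w_{t-1},\zeta_t),\qquad|\xi_t|\le C,\qquad|\xi_t\zeta_{t,i}|\le\varepsilon w_{t-1,i}. \tag{3.7}$$

We claim that bad trials satisfy $I(e_t)\le Kg(e_t)$, with $K$ independent of $\ell$. Consider the interval spanned by the $p_i$.

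- If it avoids $(p^*-\eta/2,p^*+\eta/2)$, then by (3.3) the function $G+c'h$ is convex on it for a fixed $c'>0$. This gives $g\ge c'I$.
- Otherwise the interval has length at least $\eta/2$. The pairs $(w,p)$ with $\min_iw_i\ge\theta/N$ and $\max_ip_i-\min_ip_i\ge\eta/2$ form a compact set. On it, $g$ is continuous and positive, since $G$ is strictly convex. Also $I\le\ln2$.

This proves the claim. By Pinsker's inequality, the conditional expectation of $|w_t-w_{t-1}|^2$ is at most $2I(e_t)$. So the bad increments form a martingale with second moment $O(1/\ell)$. Put

$$\hat w_t=u+\sum_{j\le t,\ j\text{ good}}\xi_j\zeta_j.$$

By Doob's inequality, $\max_t\|\hat w_t-w_t\|_\infty\to0$ in probability.

*Step 3: embedding in Brownian motion.* We simulate the trials in order from $W$, by Skorokhod's method.

For a bad trial, use the control $0$ for time $1/\ell$, and use the increment of $W$ to draw $Y_t$ with its correct conditional law. For a good trial, use the constant control $\sqrt\ell\,\zeta_t$ until $\sqrt\ell$ times the increment of $W$ reaches one of the two possible values of $\xi_t$. The value reached selects $Y_t$, and the probabilities are correct because $\xi_t$ has mean $0$.

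Each duration has conditional mean $1/\ell$ and conditional variance $O(\ell^{-2})$. After trial $t$, the state of the control is $\hat w_t$.

Switch the control off permanently if, before some trial $t$, we have $\|\hat w_{t-1}-w_{t-1}\|_\infty>\varepsilon\theta/N$. Switch it off also after trial $\ell$, and at time $1+\varepsilon$ at the latest. While the control is active in a good trial $t$, its state is coordinatewise at least $(1-2\varepsilon)w_{t-1}$. In particular, no coordinate ever falls below $\theta/(2N)$. By (3.6) and (3.7), the expected cost is at most

$$\frac\ell{(1-2\varepsilon)^3}\,\mathrm E\sum_{t\text{ good}}Q(w_{t-1},\zeta_t)\le\frac{\gamma+o(1)}{(1-2\varepsilon)^3(1-\varepsilon)}.$$

By Step 2 and Chebyshev's inequality, all $\ell$ trials are completed with probability tending to $1$. So the expected final entropy is at most $3\sqrt{N\theta}$ for large $\ell$.

Rescaling time from $[0,1+\varepsilon]$ to $[0,1]$ multiplies the cost by $1+\varepsilon$. Letting $\ell\to\infty$, and then $\varepsilon,\theta\to0$, gives $\gamma_N\le\gamma$. □

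*Proof of Theorem 3.1 and of Theorem 3.2, Part 1):* Lemmas 3.8 and 3.9 give $\ell D_\ell\to\kappa\gamma_N$ for fixed $N$. Apply Lemma 3.7 to the square loss and let $\ell\to\infty$. For every $\beta\in(0,1/2]$ we get

$$(1-\beta)n^2\le\gamma_N\le(1+C\beta)n^2+C\beta^{-3},$$

with an absolute constant $C$. Letting $\beta\to0$ on the left and taking $\beta=\min\{1/2,n^{-1/2}\}$ on the right proves Part 1).

For uniformity, take any sequence of pairs $(N,\ell)$ with $\ell/n\to\infty$. It has a subsequence on which $N$ is either constant or tends to infinity. In both cases $\ell D_\ell/(\kappa\gamma_N)\to1$. The first case was just proved, and the second follows from Lemma 3.7 and Part 1). □

*Proof of Theorem 3.2, Part 2):* For $w=(x,1-x)$ and $\zeta=(z,-z)$, direct calculation gives $Q=b(x)z^4$.

We first construct $U$. For bounded measurable $f\ge0$, define

$$(\mathcal Tf)(x)=4\int_0^1(\min\{x,y\}-xy)\sqrt{b(y)f(y)}\,dy.$$

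The integral converges, and $\mathcal T$ is monotone. Put $f_-=(4\ln2)h$ and $f_+=8\sqrt{x(1-x)}$, so that $f_-\le f_+$. We have

$$-f_-''\le4\sqrt{bf_-},\qquad-f_+''\ge4\sqrt{bf_+}.$$

The first inequality follows from $h(x)\ge(4\ln2)x(1-x)$. The second follows from $(1-t)\sqrt t\le3/8$ for $0\le t\le1/4$. Hence $f_-\le\mathcal Tf_-\le\mathcal Tf_+\le f_+$. The iterates of $f_-$ therefore increase to a solution $U$ of (3.2) with $f_-\le U\le f_+$. In particular, $4\ln^22\le U(1/2)\le4$.

Now let $U$ be any solution as in the statement. Let $(z_t,-z_t)$ be a control with state $(x_t,1-x_t)$, and let $\tau=1+\varepsilon-t$. By Itô's formula, the process

$$\frac{U(x_t)}\tau+\int_0^tb(x_r)z_r^4\,dr$$

has drift

$$\frac U{\tau^2}+\frac{U''z^2}{2\tau}+bz^4=\Big(\frac{\sqrt U}\tau-\sqrt b\,z^2\Big)^2\ge0.$$

So for $\varepsilon>0$ the cost is at least $U(1/2)/(1+\varepsilon)-\mathrm EU(x_1)/\varepsilon$. The last term tends to $0$ with $\mathrm Eh(x_1)$. Thus $\gamma_2\ge U(1/2)$.

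Conversely, take $\varepsilon=0$. Use the feedback $z_t^2=\sqrt{U(x_t)/b(x_t)}/(1-t)$ until $x_t$ leaves $(\theta,1-\theta)$, and use $z_t=0$ afterward. The exit occurs before time $1$ almost surely, since otherwise a bounded martingale would have infinite quadratic variation. Until the exit, the process above is a nonnegative local martingale. So the cost is at most $U(1/2)$. Letting $\theta\to0$ gives $\gamma_2\le U(1/2)$.

The same argument identifies $U(x)$ with the value of the control problem started at any $x$. Hence $U$ is unique. □

## IV. General Loss Functions

### A. Main Results

We return to $k$ outcomes, under only the assumptions of Section II. Let

$$B_L(N,\ell)=\inf_{c>0}\{c\ln N+\ell\delta(c)\}.$$

*Theorem 4.1:* For every loss as in Section II, every $N\ge2$, and every $\ell\ge1$,

$$\Big(1-50\sqrt{\frac{\ln k}{\ln N}}\Big)B_L(N,\ell)\le V_L(N,\ell)\le B_L(N,\ell).$$

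*Theorem 4.2:* There are absolute constants $c_0,C_0>0$ with the following property. For every $k\ge2$ there is a loss on $k$ outcomes such that, for every $N\ge k^{C_0}$, some $\ell$ satisfies $B_L(N,\ell)>0$ and

$$V_L(N,\ell)\le\Big(1-c_0\sqrt{\frac{\ln k}{\ln N}}\Big)B_L(N,\ell).$$

A *plan* $\mu$ is a nonnegative measure on finitely many experiments. Write $|\mu|$ for its mass, and extend $v$ and $I$ to plans linearly. With $B=B_L(N,\ell)$, we have

$$B=\sup\{v(\mu):I(\mu)\le n,\ |\mu|\le\ell\}. \tag{4.1}$$

Indeed, "$\ge$" follows from $v(\mu)\le cI(\mu)+|\mu|\delta(c)$. For the converse, call the right side $\Phi(n)$. This function is finite, concave, and nondecreasing, so it has a supergradient $c\ge0$ at $n$. Every experiment satisfies

$$\ell v(e)\le\Phi(\ell I(e))\le\Phi(n)+c(\ell I(e)-n).$$

Hence $c'n+\ell\delta(c')\le\Phi(n)+(c'-c)n$ for all $c'>c$, which gives "$\le$".

*Example 4.3:* For $L_0(z)=(1-z)^{-\alpha}-1$ and $L_1(z)=z^{-\alpha}-1$ with $\alpha>0$, finding any bounds was left open in [14, Example 3.4]. Put $\beta=1/(1+\alpha)$. As $N\to\infty$ and $\ell/\ln N\to\infty$,

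$$V_L(N,\ell)\sim K\,\ell^{1-\beta}(\ln N)^\beta,\qquad K=\max_{t>0}\frac{1-e^{-(1-\beta)t}}{\beta t^\beta}.$$

By Theorem 4.1 it suffices to evaluate $B$. Here $H(p)=(p^\beta+(1-p)^\beta)^{1/\beta}-1$. Consider experiments with $P_X\in\{0,d\}$ and $q=de^{-t}$. Comparing $H''$ and $h''$ with the second derivatives of $p^\beta/\beta$ and $-p\ln p$ gives

$$v\sim\beta^{-1}q^\beta(1-e^{-(1-\beta)t}),\qquad I\sim qt,$$

uniformly in $t$ as $d\to0$. So $v\le(K+o(1))I^\beta$, with asymptotic equality at the best $t$. By (4.1), this gives the lower bound on $B$.

The function $-p(1-p)H''(p)$ tends monotonically to infinity near both endpoints. So for large $c$, the symmetric function $F=H-ch$ is concave near the endpoints and convex in between. Its convex envelope replaces it by chords on $[0,d]$ and $[1-d,1]$, where $d$ minimizes $F(d)/d$. Since $h(d)/d$ is strictly decreasing, $d\to0$ as $c\to\infty$. Hence

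$$\delta(c)\le\sup_{r\ge0}\{(K+o(1))r^\beta-cr\}.$$

The choice $c=\beta K(n/\ell)^{\beta-1}$ gives the upper bound on $B$. □

### B. The Lower Bound

The upper bound in Theorem 4.1 is Lemma 2.2. For the lower bound, we let random experts imitate a plan until $n$ nats have been used. The difficulty is that the information actually used fluctuates, and rare signals can make the fluctuation large. We therefore postpone part of each experiment to a short second phase, which absorbs the fluctuation of the first.

For an experiment $e$, let $\rho(x,y)=P_x(y)/q(y)$, for $x$ and $y$ of positive probability. Put $\Sigma(e)=\mathrm E\ln^2\rho(X,Y)$, and extend $\Sigma$ linearly to plans.

*Lemma 4.4:* Let $e_1,\dots,e_\ell$ be independent random experiments. Suppose that each has finitely many possible values, all satisfying $\ln\rho\le b$. Given the experiments, draw the pairs $(X_t,Y_t)\sim e_t$ independently. Put $\Lambda_t=\sum_{j\le t}\ln\rho_j(X_j,Y_j)$. For $A\ge0$, let $\tau$ be the first $t$ with $\Lambda_t>A$, or $\ell$ if there is none. Then

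$$V_L(N,\ell)\ge\big(1-\exp(-(N-1)e^{-A-b})\big)\,\mathrm E\sum_{t\le\tau}v(e_t).$$

*Proof:* It suffices to prove this for fixed experiments and then average. Draw the outcomes $Y_t\sim q_t$ independently. Independently of them, give each of $N-1$ experts its own sequence of independent signals, with the marginal laws of the $X_t$. Each of these experts computes its own $\Lambda_t$ and $\tau$. It predicts optimally for $P_{X_t}$ while $t\le\tau$, and for $q_t$ afterward. This is legitimate because the event $t\le\tau$ depends only on earlier trials. The last expert always predicts optimally for $q_t$. Every algorithm has expected loss at least $\sum_tH(q_t)$.

Given all the outcomes, $e^{\Lambda_t}$ is a martingale of mean $1$ in an expert's signals. Thus $e^{\Lambda_\tau}$ has conditional mean $1$, and it is at most $M=e^{A+b}$. Accept each of the first $N-1$ experts independently with probability $e^{\Lambda_\tau}/M$. Select the first accepted expert, or the last expert if none is accepted.

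The event that some expert is accepted has probability $1-(1-1/M)^{N-1}$, and it is independent of the outcomes. Given this event, the selected signals and the outcomes have density $e^{\Lambda_\tau}$ with respect to the product law. So they follow the experiments $e_t$ up to time $\tau$, and the product law afterward. The selected expert then has expected loss

$$\sum_tH(q_t)-\mathrm E\sum_{t\le\tau}v(e_t).$$

Given the complementary event, it has expected loss $\sum_tH(q_t)$. □

*Lemma 4.5:* Let $B>0$, let $m\ge50$ be an integer, and let $s\ge m\ln k$. There are plans $\mu_1,\mu_2$ such that:

1) $|\mu_1|\le\ell$, $\ |\mu_2|\le3\ell/m$, $\ I(\mu_1)+I(\mu_2)\le n$, and $I(\mu_2)>0$;
2) $v(\mu_1)+v(\mu_2)\ge(1-1/m)B$;
3) every experiment in either plan has $\ln\rho\le3s$;
4) $\Sigma(\mu_1)\le21sI(\mu_2)$ and $\Sigma(\mu_2)\le4sI(\mu_2)$.

*Proof:* We split an experiment $e$ at an integer level $j\ge0$ as follows. Erase the signal $X$ with probability $1$ if $\max_y\rho(X,y)>k^{2j}$, and with probability $k^{-j}$ otherwise. Let $\theta_j$ be the total probability of erasure. Then $\theta_0=1$. For $j\ge1$, Markov's inequality gives

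$$k^{-j}\le\theta_j\le k^{-j}+k^{1-2j}\le2k^{-j}.$$

The *head* $e_j'$ is the experiment with the partly erased signal. The *tail* $e_j''$ is the law of $(X,Y)$ given erasure. From the definitions,

$$v(e)=v(e_j')+\theta_jv(e_j''),\qquad I(e)=I(e_j')+\theta_jI(e_j'').$$

The ratio of the erasure symbol is $\bar\rho(y)=\Pr[\text{erasure}\mid Y=y]/\theta_j$, which lies in $[1/2,k^j]$. So the ratios of the head are at most $k^{2j}$, and those of the tail are $\rho/\bar\rho\le2\rho$.

Take a nearly optimal plan in (4.1). Split it at level $m$, split the resulting tails at level $m$, and continue. The heads have total mass at most $\ell/(1-2k^{-m})$. The value left in the tails tends to $0$, because $H$ is bounded. Stop after finitely many rounds, and multiply the collected heads by $1-2k^{-m}>1-1/m$. This gives a plan $\mu$ that is feasible in (4.1), has $v(\mu)\ge(1-1/m)B$, and has all ratios at most $k^{2m}$.

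Now split $\mu$ at a level chosen uniformly from $\{0,\dots,m-1\}$. Let $\mu_1$ be the resulting plan of heads. Let $\mu_2$ be the plan of tails, weighted by $\theta_j$. Since $\sum_j\theta_j\le3$, and since level $0$ gives $I(\mu_2)\ge I(\mu)/m>0$, Parts 1) and 2) hold. The ratios of a head are averages of the original ratios. So all ratios are at most $2k^{2m}$, which gives Part 3).

For Part 4), let $\mathrm E_0$ denote expectation under the product of the marginals of an experiment. Put $\phi(\rho)=\rho\ln\rho-\rho+1$, so that $I=\mathrm E_0\phi(\rho)$. Let $\psi$ equal $2\phi$ on $[0,1]$ and $\rho\ln^2\rho$ on $[1,\infty)$. Differentiation shows that $\psi$ is convex and that

$$\rho\ln^2\rho\le\psi(\rho)\le(2+\ln^+\rho)\phi(\rho).$$

Hence $\Sigma(\mu_2)\le(2+3s)I(\mu_2)\le4sI(\mu_2)$. For an experiment $e$ of $\mu$, Jensen's inequality for $\psi$ gives

$$\Sigma(e_j')\le\mathrm E_0[(2+\ln^+\rho)\phi(\rho)]. \tag{4.2}$$

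On the other hand, if $\epsilon_j(x)$ is the probability of erasing $x$, then

$$\theta_jI(e_j'')=\mathrm E_0[\epsilon_j(X)\,\bar\rho\,\phi(\rho/\bar\rho)].$$

The integrand is nonnegative, and for $j=0$ it equals $\phi(\rho)$. For $j\ge1$ and $\rho\ge k^{4j}$, it is at least

$$\rho(\ln\rho-j\ln k-1)\ge\tfrac13\rho\ln\rho\ge\tfrac13\phi(\rho).$$

So the integrand is at least $\phi(\rho)/3$ for at least $\nu=1+\lfloor\ln^+\rho/(4\ln k)\rfloor$ levels. All these levels are below $m$, because $\rho\le k^{2m}$. Since $2+\ln^+\rho\le7\nu\ln k$, we obtain

$$\frac1m\sum_{j<m}\theta_jI(e_j'')\ge\frac{\mathrm E_0[(2+\ln^+\rho)\phi(\rho)]}{21m\ln k}.$$

Combine this with (4.2) and sum over $\mu$. □

*Proof of Theorem 4.1:* Put $m=\lfloor\sqrt{n/\ln k}\rfloor$ and $s=n/m\ge m\ln k$. Since $V_L\ge0$, we may assume $m\ge50$ and $B>0$.

Suppose first that $N\ge k^\ell$. Assign to each outcome sequence an expert that is optimal for it, and draw the outcomes independently from any law $q$. By concavity of $H$, the expected regret is at least $\ell v(e)$ for every experiment $e$ with marginal $q$. So $V_L(N,\ell)\ge B$ by (4.1). We may therefore assume $\ell>n/\ln k\ge m^2$.

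Take the plans of Lemma 4.5. Put

$$\alpha=1-7/m,\qquad\ell_1=\lceil\alpha\ell\rceil,\qquad\ell_2=\ell-\ell_1\ge6\ell/m.$$

Draw each of the first $\ell_1$ experiments from $\alpha\mu_1/\ell_1$, and each of the remaining $\ell_2$ from $2\alpha\mu_2/\ell_2$. Both measures have mass at most $1$, and we complete them with an experiment whose signal is constant. Apply Lemma 4.4 with $b=3s$ and $A=n-4s$. Its first factor is at least $1-\exp(-e^s/2)\ge1-1/m$.

Write $A_i=\alpha I(\mu_i)$. Then

$$A_1+A_2\le A,\qquad\mathrm E\Lambda_\ell=A_1+2A_2,\qquad\operatorname{Var}\Lambda_\ell\le29sA_2.$$

Put $f_1=\mathrm E\min\{\tau,\ell_1\}/\ell_1\le1$ and $f_2=2\mathrm E(\tau-\ell_1)_+/\ell_2$. The event $t\le\tau$ is independent of trial $t$, so

$$\mathrm E\sum_{t\le\tau}v(e_t)=\alpha f_1v(\mu_1)+\alpha f_2v(\mu_2),\qquad\mathrm E\Lambda_\tau=f_1A_1+f_2A_2. \tag{4.3}$$

For $t\le\ell_1$, Kolmogorov's inequality gives $\Pr[\tau<t]\le29sA_2/(A-A_1(t-1)/\ell_1)^2$. Averaging over $t$, we get

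$$1-f_1\le\int_0^1\frac{29sA_2\,dx}{(A-A_1x)^2}=\frac{29sA_2}{A(A-A_1)}\le\frac{29s}A\le\frac{32}m.$$

Since $v(\mu_1)\le B$, replacing $f_1$ by $1$ raises the value in (4.3) by at most $32B/m$.

For the second phase, note that $\Lambda_\tau\ge\min\{A_1+A_2,\Lambda_\ell\}$. Apply the inequality $(x-A_2)_+\le x^2/(4A_2)$ to $x=\mathrm E\Lambda_\ell-\Lambda_\ell$. This gives $\mathrm E\Lambda_\tau\ge A_1+A_2-8s$. By (4.3),

$$1-f_2\le\chi:=\min\{1,8s/A_2\}.$$

The plan $\chi\alpha\mu_2$ has information at most $8n/m$ and mass at most $3\ell/m$. Multiplied by $m/8$, it is feasible in (4.1). So its value is at most $8B/m$.

Altogether,

$$\mathrm E\sum_{t\le\tau}v(e_t)\ge\alpha(1-1/m)B-40B/m\ge(1-48/m)B.$$

Hence $V_L(N,\ell)\ge(1-49/m)B$. Finally, $49/m\le50/(m+1)\le50\sqrt{\ln k/n}$. □

### C. Optimality of the Error Term

*Proof of Theorem 4.2:* Let the outcomes be $0,\dots,k-1$, and let $\lambda=\ln(2k-2)$. Write $\bar y=0$ if $y=0$, and $\bar y=1$ otherwise. Let $q$ give mass $2/3$ to the outcome $0$ and spread the rest evenly. Then

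$$-\ln q(y)=h(q)+\lambda(\bar y-\tfrac13),\qquad\lambda/3\le h(q)\le\lambda.$$

A prediction consists of a law $p$ and a number $r\in[-3/2,3]$. Its loss is

$$L(y,(p,r))=-\ln p(y)+\lambda\big(1+r(\bar y-\tfrac13)\big).$$

Both terms are nonnegative and convex. We have $H(q)=h(q)+\lambda$, and $H$ vanishes at point masses. Take $\ell=\lfloor n/h(q)\rfloor$. The experiment $X=Y\sim q$ in (4.1) gives

$$B\ge B_0:=\ell(h(q)+\lambda).$$

Put $f=(\ell/3-\sum_t\bar y_t)_+$, and let $\mathrm Ef$ be its mean for independent outcomes of law $q$. The algorithm chooses $p_t$ by the Bayes mixture with prior weight $1/2$ on $q$ and $1/(2N)$ on each expert. The first part of its loss then exceeds the total loss of the best expert by at most

$$\ln2+\min\Big\{n,\ \ell h(q)+\lambda\sum_t(\bar y_t-\tfrac13)\Big\}\le\ln2+(\ell+1)h(q)-\lambda f.$$

For the second part we use a device of Cover [7]. The Doob martingale of $f$ has increments $r_t(\bar y_t-\frac13)$, where $r_t\in[-1,0]$ depends only on the past. With these $r_t$, the second part of the loss equals $\lambda(\ell+f-\mathrm Ef)$ on every sequence.

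Adding the two parts gives

$$V_L(N,\ell)\le B_0-\lambda(\mathrm Ef-2).$$

By the central limit theorem, $\mathrm Ef/\sqrt\ell$ tends to a positive constant. Also $B_0\le2\ell\lambda$, and $\ell$ is within absolute constant factors of $\ln N/\ln k$. The theorem follows. □

## V. Further Work

For $N\ge3$ we know $\gamma_N$ only through (3.1) and the bounds of Theorem 3.2. An explicit optimal control, even for three experts, would be of interest. Theorem 3.1 also leaves out losses for which the maximum of $R$ is degenerate or is approached at an endpoint.

The constant $50$ in Theorem 4.1 has not been optimized, and with it the lower bound is informative only for very large $N$. We have not treated nonconvex losses. Finally, all our results assume that $\ell$ is known, and we have not examined the price of an unknown horizon.

## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. 22nd Conf. Learning Theory*, 2009.

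[2] J.-Y. Audibert, "Fast learning rates in statistical inference through aggregation," *Ann. Statist.*, vol. 37, 2009.

[3] J. Backhoff-Veraguas and M. Beiglböck, "The most exciting game," *Electron. Commun. Probab.*, vol. 29, 2024.

[4] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inform. Transm.*, vol. 10, 1974.

[5] J. Calder and N. Drenska, "The finite-horizon five-expert prediction problem," arXiv:2609.38035, 2026.

[6] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. Assoc. Comput. Mach.*, vol. 44, pp. 427–485, 1997.

[7] T. Cover, "Behavior of sequential predictors of binary sequences," in *Proc. 4th Prague Conf. Information Theory, Statistical Decision Functions and Random Processes*, 1965, pp. 263–272.

[8] N. Drenska and R. V. Kohn, "Prediction with expert advice: A PDE perspective," *J. Nonlinear Sci.*, vol. 30, 2020.

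[9] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[10] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Mach. Learn. Res.*, vol. 13, 2012.

[11] R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, "Near-optimal regret in U-calibration for every proper loss," arXiv:2612.25866, 2026.

[12] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980, ch. 4.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[14] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1906–1925, 1998.

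[15] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 9, 1963.

[16] Y. Kalnishkan and M. V. Vyugin, "The weak aggregating algorithm and weak mixability," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[17] R. L. Stratonovich, "On the value of information," *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, no. 5, 1965.

[18] V. Vovk, "Aggregating strategies," in *Proc. 3rd Annu. Workshop on Computational Learning Theory*, 1990, pp. 371–383.

[19] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, pp. 153–173, 1998.

[20] V. Vovk and F. Zhdanov, "Prediction with expert advice for the Brier game," *J. Mach. Learn. Res.*, vol. 10, 2009; arXiv:0710.0485.

[21] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inform. Theory*, vol. 49, 2003.
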